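# Factor-2 Clustering in High Dimensions with Split $r$-nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonzalez's farthest-first traversal 2-approximates $k$-center on $n$ points in $\mathbb R^d$ in time $O(dnk)$. In high dimensions, the known subquadratic algorithms rely on approximate $r$-nets. They reach only the factor $2+\epsilon$, and their exponent tends to $2$ as $\epsilon\to0$. We show that this trade-off is unnecessary. Our randomized algorithm 2-approximates Euclidean $k$-center in time $\tilde O(dnk^{2/3})$, for every $k$ and regardless of the spread of the input. The same bound holds for max-min dispersion and for minimum-diameter clustering, where the factor 2 is optimal unless $\mathrm P=\mathrm{NP}$. For discrete $k$-center, in which the centers are input points, we obtain the factor 2 in time $\tilde O(dn^{1.55})$ under $\ell_2$ and $\tilde O(dn^{5/3})$ under $\ell_1$. The main tool is the *split $r$-net*, which consists of a packing and a cover that is no larger than the packing. Exact $r$-nets need nearly quadratic time under the Strong Exponential Time Hypothesis, whereas we compute exact split $r$-nets in truly subquadratic time.

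## 1 Introduction

A common way to summarize a large data set is to choose a few centers so that every data point is close to one of them. In the *$k$-center* problem we choose $k$ centers and minimize the largest distance from a point to its center. The *continuous* version allows any point of $\mathbb R^d$ as a center. The *discrete* version allows only input points.

The standard tool for this problem is the *$r$-net*: a subset of the input whose points are more than $r$ apart (packing) and which has a point within distance $r$ of every input point (covering). A net with at most $k$ points is a solution of radius $r$. A larger net proves that the optimal radius exceeds $r/2$. Searching over $r$ therefore gives a 2-approximation.

We are interested in inputs where both $d$ and $k$ are large. Exponential dependence on $d$ is then unaffordable, and the running time $O(dnk)$ of the greedy algorithm can be quadratic in $n$. Earlier work gains speed by enlarging the covering radius to $(1+\epsilon)r$, and the gain vanishes with $\epsilon$. Here we keep the radius exact and drop a different requirement, namely that the packing and the cover be the same set.

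### 1.1 Related Work

The factor 2 is due to Gonzalez (1985) and to Hochbaum and Shmoys (1985). In fixed dimension it can be reached in near-linear time (Feder and Greene 1988; Har-Peled and Raichel 2015). For minimum-diameter clustering, every smaller factor is NP-hard already in $\mathbb R^3$ (Gonzalez 1985). For Euclidean $k$-center, Feder and Greene (1988) proved hardness below $1.822$; Blank et al. (2026) discuss the remaining gap.

In high dimensions, Eppstein, Har-Peled, and Sidiropoulos (2015) compute $(1+\epsilon)$-approximate nets by locality-sensitive hashing, with exponent $1+1/(1+\epsilon)^2+o(1)$. Avarikioti et al. (2017) achieve time $\tilde O(dn^{2-\Theta(\sqrt\epsilon)})$.

Our starting point is the work of Avarikioti, Ryser, Wang, and Wattenhofer (2019). Using the polynomials of Alman, Chan, and Williams (2016), they $(2+\epsilon)$-approximate $k$-center under $\ell_1$ and $\ell_2$ in time
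$$\tilde O\big((dn+n^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))})\log\Phi\big),$$
where the spread $\Phi$ is the ratio of the largest to the smallest distance. Without the dependence on $\Phi$, their factor is $4+\epsilon$.

Filtser et al. (2025) give an $O(c)$-approximation in time $nk^{1/c^2}\operatorname{poly}(d\log n)$. They point out that it is unknown whether the trade-offs obtained from nets can be improved. Kowaluk, Lingas, and Persson (2025) reach $2+\epsilon$ in time $O(\epsilon^{-2}n(d+k)\log n)$. Both papers list $O(dnk)$ as the bound for the factor 2. To our knowledge, no algorithm was known to reach even $2+\epsilon$ with an exponent bounded away from 2 independently of $\epsilon$.

We use several existing techniques. Sparsification by random greedy steps comes from Avarikioti et al. (2017; 2019). Our search for close pairs adapts the recentering and Gaussian filters of data-dependent hashing (Andoni and Razenshteyn 2015; Andoni et al. 2017). Sampling in rounds goes back to Clarkson (1995), and Filtser et al. (2025) apply it to $k$-center. The search over the radius is the parametric search of Megiddo (1983).

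### 1.2 Our Contribution

**Theorem 1.** *Let $X\subset\mathbb R^d$ consist of $n$ points and let $1\le k<n$. With high probability, a 2-approximate $k$-center solution, together with an assignment of the points to its centers, can be computed in the following time.*

| Version | Norm | Time |
|---|---|---|
| continuous | $\ell_2$ | $\tilde O(dnk^{2/3})$ |
| discrete | $\ell_2$ | $\tilde O(dn^{1.55})$ |
| discrete | $\ell_1$ | $\tilde O(dn^{5/3})$ |

Each row compares the solution with the optimum of the same version. The first bound extends to minimum-diameter clustering and to dispersion (Corollary 1). If the factor $2+\epsilon$ is enough, it can be replaced by $\tilde O(\epsilon^{-2}(dn+nk^{2/3}))$ (Corollary 2).

Nets are expensive when many distances are close to $r$, because hashing cannot tell which of them are below $r$. But many points at mutual distance about $r$ lie in a ball of radius about $r/\sqrt2$, so one center covers them all. We call such a center a *hub*. We show that, after a few hubs have been set aside, all close pairs that involve a point outside their balls can be listed quickly.

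The hubs must still fit within the budget of $k$ centers. We therefore treat the points near hubs last. Once all other points are covered, there are two cases. If the remaining points include as many well-separated points as there are hubs, then these points pay for the hubs. If they do not, then they have a small net, which we find by brute force, and the hubs are not needed.

The proofs of the sparsification lemmas and of the listing theorem are in the appendix.

## 2 Split $r$-nets

Throughout, $X\subset\mathbb R^d$ is a set of $n$ distinct points. We write $B(C,r)$ for the union of the closed balls of radius $r$ around the points of $C$. We work on a real RAM that can sample uniform and Gaussian variables, and we use the floor function only for hashing.

The notation $\tilde O$ hides factors polylogarithmic in $n$. *With high probability* means with probability $1-n^{-c}$ for any desired constant $c$. We assume $d\le n^{O(1)}$; otherwise replace $\log n$ by $\log(nd)$.

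Let $Z$ be the set of allowed centers, so $Z=\mathbb R^d$ or $Z=X$. For $x,y\in X$ put
$$\kappa(x,y)=2\min_{z\in Z}\max\{\|x-z\|,\|y-z\|\}.$$
We always have $\|x-y\|\le\kappa(x,y)\le2\|x-y\|$, and $\kappa(x,y)=\|x-y\|$ when $Z=\mathbb R^d$. Two points *conflict* at radius $r$ if $\kappa(x,y)\le r$. This means that one allowed ball of radius $r/2$ contains both.

**Definition 1.** A *split $r$-net* of $X$ is a pair $(P,C)$ with $P\subseteq X$ and $C\subseteq Z$ such that:

1. (packing) No two distinct points of $P$ conflict at radius $r$.
2. (covering) $X\subseteq B(C,r)$.
3. (size) $|C|\le|P|$.

Our algorithms maintain a *partial net*. This is a pair $(P,U)$ of subsets of $X$ such that $P$ is a packing, no point of $U$ conflicts with a point of $P$, and $X\setminus U\subseteq B(P,r)$. Every point conflicts with itself, so $P$ and $U$ are disjoint. Whenever a point is covered, we record a center that covers it. This gives the assignment in Theorem 1.

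The next lemma shows that any small cover of $U$ is enough to finish, even a cover that is far from optimal.

**Lemma 1.** *Given a partial net $(P,U)$ and a set $H\subseteq Z$ with $U\subseteq B(H,r)$, we can compute a split $r$-net in time $O(dn(|H|+1))$.*

*Proof.* If $U$ is empty, return $(P,P)$. Otherwise run farthest-first traversal on $U$: start a set $Q$ with any point of $U$, and repeatedly add the point of $U$ farthest from $Q$. Stop as soon as $U\subseteq B(Q,r)$ or $|Q|=|H|$.

Each added point is more than $r$ from the earlier ones. Hence $P\cup Q$ is a packing of size $|P|+|Q|$. If $U\subseteq B(Q,r)$, return $(P\cup Q,P\cup Q)$. Otherwise $|Q|=|H|$, and we return $(P\cup Q,P\cup H)$. ∎

Both constructions below take a *reference radius* $r_0$ with $r_0\le r\le1.001r_0$. One may take $r_0=r$. The slack is used only in Section 3.1.

### 2.1 Split $r$-nets with Arbitrary Centers

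#### Sparsification

For a radius $r$ and an integer $1\le m\le n$, the procedure $\mathrm{Sparsify}(r,m)$ draws $\Theta(m\log n)$ independent uniform points of $X$. It starts with $P=\emptyset$ and $U=X$ and goes through the samples in order. If a sample $p$ is still in $U$, it adds $p$ to $P$ and removes $B(p,r)$ from $U$.

**Lemma 2.** *Under $\ell_1$ or $\ell_2$, $\mathrm{Sparsify}(r,m)$ runs in time $O(dnm\log n)$ and returns a partial net $(P,U)$ with $|P|=O(m\log n)$. With high probability, $|U\cap B(x,r)|\le n/m$ for every $x\in U$.*

In Euclidean space, a Plotkin-type averaging argument extends this bound to smaller balls with arbitrary centers.

**Lemma 3.** *Let $Y$ be a finite subset of a Euclidean space with $|Y\cap B(y,\delta)|\le\Delta$ for every $y\in Y$. Then every ball of radius $b<\delta/\sqrt2$ contains at most $\Delta/(1-2b^2/\delta^2)$ points of $Y$.*

#### Hubs and Close Pairs

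Two nearby points that are both far from the origin have correlated directions. The following definition records how strong this correlation is.

**Definition 2.** A tuple $(\alpha,\beta,\lambda,\rho)$ of positive constants is *admissible* if there is a $\gamma\in(0,1)$ with $\frac{1-\gamma}{1+\gamma}<\rho<1$ such that all Euclidean vectors $u,v$ satisfy
$$\|u\|\ge\alpha,\quad\|v\|\ge\beta,\quad\|u-v\|\le\lambda\quad\Longrightarrow\quad\langle u,v\rangle\ge\gamma\|u\|\|v\|.\tag{1}$$

**Lemma 4.** *The tuples $\tau_1=(0.999,\,0.7,\,1.001,\,0.5)$ and $\tau_2=(0.705,\,0.35,\,0.5005,\,0.18)$ are admissible.*

*Proof.* For $\tau_1$ take $\gamma=0.34$, so that $\frac{1-\gamma}{1+\gamma}=\frac{33}{67}<0.5$. The function $f(a,b)=a^2+b^2-0.68ab$ is convex, and both of its partial derivatives are positive at $(0.999,0.7)$. Therefore
$$f(\|u\|,\|v\|)\ge f(0.999,0.7)>1.012>\|u-v\|^2.$$
Expanding $\|u-v\|^2$ gives (1).

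For $\tau_2$ take $\gamma=0.7$, so that $\frac{1-\gamma}{1+\gamma}=\frac3{17}<0.18$. Since $\|u-v\|<\|u\|$, the angle between $u$ and $v$ is acute. Its sine is at most $0.5005/0.705<0.71$, so its cosine exceeds $0.7$. ∎

The next theorem is our main algorithmic tool. It requires no gap between close and far pairs.

**Theorem 2.** *Fix an admissible tuple $(\alpha,\beta,\lambda,\rho)$. Let $A,Y\subset\mathbb R^D$ have at most $n$ points each, let $|A|\le s$, and let $1\le m\le\min\{s,n\}$. Suppose that every Euclidean ball of radius $\beta$ contains at most $50n/m$ points of $Y$. In time $\tilde O(Dsnm^{\rho-1})$ we can compute a set $H$ of at most $m$ hubs and a list of $\tilde O(snm^{\rho-1})$ pairs from $A\times Y$ such that:*

1. *With high probability, the list contains every pair $(p,y)\in A\times Y$ with $\|p-y\|_2\le\lambda$ and $p\notin B(H,\alpha)$.*
2. *Every hub has more than $s/m$ points of $A$ within distance $\alpha$.*
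3. *$H\subseteq K(Y)$, where $K(Y)$ is a set of $n^{O(1)}$ points that depends only on $Y$ and is monotone under inclusion. Every hub is given as an affine combination of $O(1)$ points of $Y$.*

The algorithm filters the points by their direction from a moving origin. By (1), a close pair tends to pass the filters together unless one of its points is near the origin. Few points of $Y$ are near the origin, by hypothesis. If many points of $A$ are near it, the origin becomes a hub. Appendix B gives the details.

#### Building a Net

**Theorem 3.** *Let $Z=\mathbb R^d$ with the $\ell_2$ norm, let $r>0$, and let $1\le k\le n$. In time $\tilde O(dnk^{2/3})$ we can compute, with high probability, either a split $r$-net or a packing of $k+1$ points at radius $r$. In particular, taking $k=n$ gives a split $r$-net in time $\tilde O(dn^{5/3})$.*

*Proof.* Scale so that $r_0=1$. Let $m=\lceil k^{2/3}\rceil\le k$, and let $s=\Theta(k\log n)$ with a sufficiently large constant. Compute $(P,U)=\mathrm{Sparsify}(r,m)$. By Lemmas 2 and 3, every ball of radius $0.7$ contains at most $50n/m$ points of $U$. This remains true as $U$ shrinks.

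Start with $H=\emptyset$, and write $W=U\setminus B(H,r)$ for the current sets $U$ and $H$. If $|P|$ ever exceeds $k$, return $k+1$ of its points. While $W\ne\emptyset$, perform the following round.

1. Draw $s$ independent uniform points of $W$, and let $A$ be the set of points drawn.
2. Apply Theorem 2 to $A$ and $Y=U$ with the tuple $\tau_1$. Add the returned hubs to $H$.
3. Go through the points $p\in A\setminus B(H,r)$. If $p$ is still in $U$, add it to $P$, and remove from $U$ every $y$ such that $(p,y)$ is listed and $\|p-y\|\le r$.
4. Update $W$, using the distances from the new hubs to all points.

When $W$ is empty, apply Lemma 1.

*Correctness.* We have $\alpha\le r\le\lambda$. So for each $p$ considered in step 3, the list contains $(p,y)$ for all $y\in U\cap B(p,r)$. Adding $p$ to $P$ thus removes exactly $B(p,r)$ from $U$, and $(P,U)$ remains a partial net. At the end $U\subseteq B(H,r)$, as Lemma 1 requires.

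*Number of rounds.* Fix the state at the beginning of a round. Call a set $S\subseteq X\cup K(X)$ *bad* if $|S|\le2k$ and $B(S,r)$ contains less than half of $W$. There are at most $n^{O(k)}$ bad sets. For each of them, $A\subseteq B(S,r)$ has probability at most $2^{-s}$. By the choice of $s$, with high probability no bad set covers $A$.

Suppose the round ends with $|P|\le k$. Let $S$ consist of the hubs and the packing points added in this round. Then $S\subseteq X\cup K(X)$ and $|S|\le m+k\le2k$. Moreover $A\subseteq B(S,r)$, because $A$ avoids the balls of the earlier hubs and step 3 covers every point of $A$ that the new hubs miss. Hence $S$ is not bad.

Every point of $W\cap B(S,r)$ leaves $W$ in this round, so $|W|$ at least halves. We may therefore stop with failure after $\lfloor\log_2n\rfloor+1$ rounds.

*Running time.* A round takes time $\tilde O(dsnm^{-1/2}+dnm)=\tilde O(dnk^{2/3})$. Since $|H|=O(m\log n)$, sparsification and Lemma 1 take time $\tilde O(dnm)$. ∎

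### 2.2 Split $r$-nets with Input Centers

Now let $Z=X$. The hubs of Theorem 2 are no longer allowed as centers. On the other hand, every conflict now has a witness in $X$ that lies within distance $r/2$ of both points. We search for these witnesses.

**Theorem 4.** *Let $Z=X$ and $r>0$. With high probability, a split $r$-net can be computed in time $\tilde O(dn^{5/3})$ under $\ell_1$ and $\tilde O(dn^{1.55})$ under $\ell_2$.*

*Proof.* For a value $m$ chosen below, run two separate sparsifications of $X$:
$$(P,U)=\mathrm{Sparsify}(r,m),\qquad(H,Y)=\mathrm{Sparsify}(r/2,m).$$
Let $G$ be the bipartite graph between $U$ and $Y$ whose edges are the pairs at distance at most $r/2$. We first finish the construction assuming that $G$ is known.

Consider $p\in U\setminus B(H,r)$. Every $z\in X$ with $\|p-z\|\le r/2$ lies outside $B(H,r/2)$ and therefore belongs to $Y$. So the points of $U$ that conflict with $p$ are exactly those that share a neighbor with $p$ in $G$. They include $p$, and they all lie in $B(p,r)$.

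Go through the points $p\in U\setminus B(H,r)$. If $p$ is still in $U$, add it to $P$, and for each neighbor $z$ of $p$ remove all neighbors of $z$ from $U$. This keeps $(P,U)$ a partial net. Each $z$ is processed at most once, since afterwards it has no neighbor left in $U$. The scan therefore takes time linear in the size of $G$. At its end $U\subseteq B(H,r)$, and Lemma 1 applies. The work that does not involve $G$ takes time $\tilde O(dnm)$.

It remains to compute $G$.

**$\ell_1$ case.** Scale so that $r_0=2$, and let $m=\lceil n^{2/3}\rceil$. We use the classical embedding of $\ell_1$ into squared Euclidean distance. Let $D=\Theta(\log n)$. For $i\le d$ and $j\le D$ take independent two-sided Brownian motions $\omega_{ij}$, and put
$$\varphi_j(x)=\sum_{i=1}^d\omega_{ij}(x_i).$$
All these values can be sampled in time $\tilde O(dn)$, by sorting each coordinate and summing Gaussian increments.

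For fixed $x$ and $y$, the differences $\varphi_j(x)-\varphi_j(y)$ are independent centered Gaussians of variance $\|x-y\|_1$. Rescale $\varphi$ by $\sqrt{1.0005/D}$. By chi-square concentration, with high probability all $x,y\in X$ then satisfy
$$\|x-y\|_1\le\|\varphi(x)-\varphi(y)\|_2^2\le1.001\|x-y\|_1.$$

By Lemma 2, we may apply Lemma 3 with $\Delta=n/m$ to $\varphi(U)$ with $\delta=\sqrt2$, and to $\varphi(Y)$ with $\delta=1$. A ball of radius $0.999$ thus contains fewer than $1000n/m$ points of $\varphi(U)$. A ball of radius $0.7$ contains at most $50n/m$ points of $\varphi(Y)$.

Apply Theorem 2 to $\varphi(U)$ and $\varphi(Y)$ with the tuple $\tau_1$ and $s=1000n$. By property 2, no hub is created. The endpoints of an edge of $G$ have images at distance at most $1.001$, so every edge is listed. We obtain $G$ by computing the $\ell_1$ distances of the listed pairs. This takes time $\tilde O(dn^2m^{-1/2})=\tilde O(dn^{5/3})$.

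**$\ell_2$ case.** Scale so that $r_0=1$, and let $m=\lceil n^{0.55}\rceil$. Apply Lemma 3 to $U$ with $\delta=1$ and to $Y$ with $\delta=1/2$. A ball of radius $0.705$ contains fewer than $1000n/m$ points of $U$, and a ball of radius $0.35$ contains at most $50n/m$ points of $Y$.

Apply Theorem 2 to $U$ and $Y$ with the tuple $\tau_2$ and $s=1000n$. Again no hub is created. Every edge is listed, because $r/2\le0.5005$. The time is $\tilde O(dn^2m^{-0.82})\le\tilde O(dn^{1.55})$. ∎

## 3 Applications

### 3.1 $k$-center

A geometric search over $r$ would lose a factor $1+\epsilon$, and we cannot afford to list all pairwise distances. Parametric search avoids both problems. The following theorem provides a solution together with a matching packing, as farthest-first traversal does.

**Theorem 5.** *In each setting of Theorem 1, and within the time stated there, we can compute with high probability a number $r^*$, a set $C\subseteq Z$ of at most $k$ centers, and a set $P\subseteq X$ of $k+1$ points such that*
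$$X\subseteq B(C,r^*)\qquad\text{and}\qquad\kappa(p,p')\ge r^*\quad\text{for all distinct }p,p'\in P.$$

In an optimal solution, two points of $P$ share a center. So $r^*$ is at most twice the optimal radius, and Theorem 1 follows.

*Proof of Theorem 5.* To *test* a radius $r$, run Theorem 3 or Theorem 4 with fresh randomness. If the resulting packing has more than $k$ points, keep $k+1$ of them. Otherwise keep the cover, which has at most $k$ centers.

We maintain radii $r^-<r^+$, a packing $P^-$ of $k+1$ points at radius $r^-$, and a cover $C^+$ with at most $k$ centers at radius $r^+$. Initially $r^-=0$, the set $P^-$ is arbitrary, $C^+$ is one input point, and $r^+$ is the largest distance from that point.

Testing a radius in $(r^-,r^+)$ lets us move one endpoint to that radius. To *refine* by a list of numbers, we repeatedly test the median of those numbers that lie in $(r^-,r^+)$, until none is left. A list of polynomial length requires $O(\log n)$ tests. The outcomes of the tests need not be monotone in $r$.

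*Finding the scale.* Sort each coordinate, and let $\Gamma$ be the set of positive gaps between consecutive values. Then $|\Gamma|\le nd$. For distinct $x,y\in X$, let $g$ be the largest gap that lies between $x_i$ and $y_i$ in some coordinate $i$. In both norms,
$$g\le\kappa(x,y)\le2nd\,g.$$
Refine by the numbers $g$ and $2nd\,g$ for all $g\in\Gamma$. If some $\kappa(x,y)$ now lies in $(r^-,r^+)$, its gap satisfies $g\le r^-$ and $2nd\,g\ge r^+$. Hence $r^+\le2nd\,r^-$.

So if $r^+>2nd\,r^-$, every pair in $P^-$ has $\kappa\ge r^+$, and we return $(r^+,C^+,P^-)$. Otherwise we refine by the $O(\log n)$ numbers $1.001^ir^-$ that lie in the interval. After this step $r^+\le1.001r^-$. Fix $r_0$ to be the current value of $r^-$.

*Simulating an unknown radius.* With $r_0$ fixed, the algorithms of Section 2 use $r$ only in comparisons of the form $v\le r$. The values $v$ come in $O(\log n)$ batches. Each batch can be computed, within the stated time, before any of its comparisons is made:

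- For a call to Sparsify, the batch consists of the distances from all samples to $X$. They are doubled if the radius is $r/2$.
- For a round of Theorem 3, it consists of the distances of the listed pairs and the distances from the new hubs to $X$. The call to Theorem 2 itself uses only $r_0$.
- For Theorem 4, it consists of the doubled distances of the listed pairs and the distances from $H$ to $X$.
- For Lemma 1, the order of the traversal does not depend on $r$. The batch consists of the covering radii of its first $\min\{|H|,|U|\}$ prefixes.

Run one more test, leaving $r$ unspecified, and refine by each batch when it is reached. Every comparison in the batch then has the same outcome for all $r\in[r^-,r^+)$, so the run can continue. When it ends, it coincides with the run for every $r$ in the final interval $[r^-,r^+)$.

This interval depends on the random choices of the simulated run, so we need a union bound. Every compared value is a distance within $X$, twice such a distance, or a distance between $X$ and $K(X)$. Given $r_0$, these form a fixed set of $n^{O(1)}$ numbers. They divide $[r_0,1.001r_0]$ into $n^{O(1)}$ intervals, and on each interval neither the run nor the validity of its output depends on $r$. With high probability, the random choices therefore succeed for all $r\in[r_0,1.001r_0]$ at once.

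If the simulated test yields a cover $C$, that cover is valid at radius $r^-$, and we return $(r^-,C,P^-)$. If it yields a packing $P$, that packing is valid at every radius in $[r^-,r^+)$. All its pairs then have $\kappa\ge r^+$, and we return $(r^+,C^+,P)$. In total we make $O(\log^2n)$ tests. ∎

### 3.2 Minimum-Diameter Clustering and Dispersion

*Minimum-diameter clustering* partitions $X$ into at most $k$ parts and minimizes the largest diameter. *Max-min dispersion* selects $k+1$ points of $X$ and maximizes their smallest pairwise distance.

**Corollary 1.** *Under $\ell_2$, both problems can be 2-approximated with high probability in time $\tilde O(dnk^{2/3})$.*

*Proof.* Apply Theorem 5 with $Z=\mathbb R^d$. The clusters of $C$ have diameter at most $2r^*$. Every partition into $k$ parts puts two points of $P$ together, so it has a part of diameter at least $r^*$.

For dispersion, the points of $P$ are at least $r^*$ apart. Among any $k+1$ points, two share a center of $C$ and are at most $2r^*$ apart. ∎

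### 3.3 Very High Dimension

For large $d$, dimension reduction separates the cost of reading the input from the cost of clustering it.

**Corollary 2.** *For $0<\epsilon\le1$, continuous $k$-center, minimum-diameter clustering and dispersion under $\ell_2$ can be $(2+\epsilon)$-approximated with high probability in time $\tilde O(\epsilon^{-2}(dn+nk^{2/3}))$.*

*Proof.* Every center from Theorem 5 is an input point or a hub. It is therefore a known affine combination of at most $j=O(1)$ input points.

A scaled Gaussian matrix with $O(\epsilon^{-2}(j+\log(1/\delta)))$ rows preserves all norms in a fixed $(j+1)$-dimensional subspace up to a factor $1\pm\epsilon/6$, with probability $1-\delta$ (see Woodruff 2014). So with high probability, such a matrix $\Pi$ with $O(\epsilon^{-2}\log n)$ rows does this for all subspaces spanned by $j+1$ input points. If $\Pi$ would have more than $d$ rows, use the identity instead.

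Apply Theorem 5 to $\Pi X$, and lift each center to $\mathbb R^d$ using the same coefficients. The lifted cover has radius at most $r^*/(1-\epsilon/6)$. The preimages of the packing points are at least $r^*/(1+\epsilon/6)$ apart. The arguments above give the factor $2\frac{1+\epsilon/6}{1-\epsilon/6}\le2+\epsilon$. ∎

### 3.4 Why the Net Must Be Split

Karthik and Manurangsi (2019) prove the following under the Strong Exponential Time Hypothesis (SETH). For every $\delta>0$, a closest pair among $n$ points of $\{0,1\}^d$, with $d=(\log n)^{O_\delta(1)}$, cannot be found in time $O(n^{2-\delta})$. The next proposition is an immediate consequence.

**Proposition 1.** *Under SETH, for $\ell_1$ or $\ell_2$ and any $\delta>0$, neither of the following tasks can be done in time $n^{2-\delta}\operatorname{poly}(d)$:*

1. *computing an exact $r$-net;*
2. *choosing at most $k$ input points as centers, with radius at most twice the continuous optimum.*

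*For randomized algorithms, the same holds under randomized SETH.*

*Proof.* Let $\mu$ be the smallest distance in $X\subseteq\{0,1\}^d$. An $r$-net equals $X$ exactly when $r<\mu$. Trying the $d$ possible distances therefore finds $\mu$ and a $\mu$-net that omits some point.

For the second task, take $k=n-1$. The continuous optimum is $\mu/2$, so the returned centers cover an omitted point within distance $\mu$.

In both cases, the omitted point and its nearest neighbor form a closest pair. ∎

## 4 Conclusion & Future Work

Separating the packing from the cover removes the closest-pair bottleneck from factor-2 clustering. The result is a polynomial improvement over farthest-first traversal with the same approximation factor. The constants in Theorem 2 are large, and we make no claim about practical performance.

Three questions remain. First, how far can the exponent $2/3$ be lowered? Our brute-force steps cost $nm$ and the list of close pairs may have size $nk/m$, so going below $n\sqrt k$ would need another idea. Second, does discrete $k$-center admit the factor 2 in time $\tilde O(dnk^{1-c})$ for some $c>0$ and all $k$? Third, can continuous $k$-center or minimum-diameter clustering under $\ell_1$ be 2-approximated in truly subquadratic time? Our hubs for these two problems rely on Euclidean geometry.

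## References

- Alman, J.; Chan, T. M.; and Williams, R. 2016. Polynomial representations of threshold functions and algorithmic applications. *FOCS*.
- Andoni, A.; Laarhoven, T.; Razenshteyn, I.; and Waingarten, E. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*.
- Andoni, A., and Razenshteyn, I. 2015. Optimal data-dependent hashing for approximate near neighbors. *STOC*.
- Avarikioti, G.; Emiris, I. Z.; Kavouras, L.; and Psarros, I. 2017. High-dimensional approximate $r$-nets. *SODA*. arXiv:1607.04755.
- Avarikioti, G.; Ryser, A.; Wang, Y.; and Wattenhofer, R. 2019. High dimensional clustering with $r$-nets. *AAAI*. arXiv:1811.02288.
- Blank, L.; Bringmann, K.; Chalermsook, P.; Karthik C. S.; Kolbe, B.; Le, H.; and van Wordragen, G. 2026. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265.
- Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2).
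- Datar, M.; Immorlica, N.; Indyk, P.; and Mirrokni, V. S. 2004. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*.
- Eppstein, D.; Har-Peled, S.; and Sidiropoulos, A. 2015. Approximate greedy clustering and distance selection for graph metrics. arXiv:1507.01555.
- Feder, T., and Greene, D. 1988. Optimal algorithms for approximate clustering. *STOC*.
- Filtser, A.; Jiang, S. H.-C.; Li, Y.; Naredla, A. M.; Psarros, I.; Yang, Q.; and Zhang, Q. 2025. Faster approximation algorithms for $k$-center via data reduction. *ICML*. arXiv:2502.05888.
- Gonzalez, T. F. 1985. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38.
- Har-Peled, S., and Raichel, B. 2015. Net and prune: A linear time algorithm for Euclidean distance problems. *J. ACM* 62(6).
- Hochbaum, D. S., and Shmoys, D. B. 1985. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research* 10(2).
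- Karthik C. S., and Manurangsi, P. 2019. On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. *ITCS*. arXiv:1812.00901.
- Kowaluk, M.; Lingas, A.; and Persson, M. 2025. Fast approximate $\ell$-center clustering in high dimensional spaces. arXiv:2512.03304.
- Megiddo, N. 1983. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* 30(4).
- Slepian, D. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41(2).
- Woodruff, D. P. 2014. Sketching as a tool for numerical linear algebra. *Foundations and Trends in Theoretical Computer Science* 10(1–2).

## A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The running time, the size of $P$ and the partial-net property follow from the construction.

Fix $x\in X$. As long as $x\in U$ and $|U\cap B(x,r)|>n/m$, the next sample lies in $U\cap B(x,r)$ with probability more than $1/m$. Such a sample removes $x$ from $U$. Since $U$ only shrinks, the two conditions can hold at the end only if they held at every step. With $cm\ln n$ samples, this has probability at most $n^{-c}$. A union bound over $x$ completes the proof. ∎

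*Proof of Lemma 3.* Let $y_1,\dots,y_N$ be the points of $Y$ in a ball of radius $b$ with center $o$, where $N\ge1$. At most $N\Delta$ ordered pairs of them are at distance at most $\delta$. Hence
$$(N^2-N\Delta)\delta^2\le\sum_{i,j}\|y_i-y_j\|^2=2N\sum_i\|y_i-o\|^2-2\Big\|\sum_i(y_i-o)\Big\|^2\le2N^2b^2.$$
Rearranging gives the claim. ∎

## B Proof of Theorem 2

All norms in this section are Euclidean.

**Constants.** Take $\gamma$ from Definition 2 and set
$$\rho_0=\frac{1-\gamma}{1+\gamma},\qquad\eta=\frac{\rho-\rho_0}4,\qquad\sigma=\rho-\eta,\qquad R=2\lambda\cdot2^{1/\eta},\qquad J=\left\lfloor\frac{R^2}{\eta^2\alpha^2}\right\rfloor.$$

Let $\xi,\xi'$ be jointly Gaussian, each standard, with correlation $\theta$. For a threshold $t>0$, put
$$q=\Pr[\xi\ge t],\qquad q_\theta=\Pr[\xi\ge t,\ \xi'\ge t].$$
The probability $q_\theta$ is nondecreasing in $\theta$ (Slepian 1962). For fixed $\theta\in(0,1)$ and $t\to\infty$,
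$$q_\theta=\exp\Big(-\frac{t^2}{1+\theta}+O(t)\Big)=q^{2/(1+\theta)+o(1)}.$$
The upper bound is the Gaussian tail bound for $\xi+\xi'\ge2t$. The lower bound follows by integrating the joint density over $[t,t+1]^2$.

Let $F=\lceil2/q_\gamma\rceil$. We have $\frac2{1+\gamma}=1+\rho_0$, $\frac2{1+\eta}\ge2-2\eta$ and $\sigma=\rho_0+3\eta$. We can therefore fix a constant $t$ so large that
$$Fq\le q^{-\sigma}\qquad\text{and}\qquad2Fq_\eta\le q^{1-\sigma}.\tag{2}$$
Finally, put $T=\lceil1/q_\eta\rceil$ and $L=\lceil\log_{1/q}m\rceil$, so that $m\le q^{-L}\le m/q$. All these parameters except $L$ are constants.

**The recursion.** Initially the points of $A$ are unmarked. Marks and hubs are global and are never undone. The procedure $\mathrm{Search}(A',Y',o,\ell)$ takes subsets $A'\subseteq A$ and $Y'\subseteq Y$, an origin $o$, and a level $\ell$. It returns as soon as one of its two sets is empty.

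1. *Leaf.* If $\ell=L$, list $A'\times Y'$ and return.

2. *Inner points.* Let $A_0=A'\cap B(o,\alpha)$ and $Y_0=Y'\cap B(o,\beta)$. If more than $s/m$ points of $A_0$ are unmarked, make $o$ a hub and mark them. Otherwise list every pair formed by an unmarked point of $A_0$ and a point of $Y'$. In both cases list $A'\times Y_0$. Then remove $A_0$ from $A'$ and $Y_0$ from $Y'$. For each remaining point $x$, write $\hat x=(x-o)/\|x-o\|$.

3. *Caps.* Repeat the following $T$ times. Draw $y$ uniformly from $Y'$, and let $A_y=\{p\in A':\langle\hat p,\hat y\rangle\ge\eta\}$. Call $\mathrm{Search}(A_y,Y',o+\eta\alpha\hat y,\ell)$, and remove $A_y$ from $A'$.

4. *Filters.* Repeat the following $F$ times. Draw a standard Gaussian vector $g\in\mathbb R^D$ and call
$$\mathrm{Search}\big(\{p\in A':\langle g,\hat p\rangle\ge t\},\ \{y\in Y':\langle g,\hat y\rangle\ge t\},\ o,\ \ell+1\big).$$

Each call works on its own copies of the sets and uses fresh randomness. The tree of calls does not depend on the marks.

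**Trials.** A *trial* first splits the points into cells, using $\lceil\eta\log_2m\rceil$ independent hash functions of Datar et al. (2004). Each function has the form
$$x\mapsto\left\lfloor\frac{\langle g,x\rangle+b}{2\lambda}\right\rfloor,$$
where $g$ is standard Gaussian and $b$ is uniform in $[0,2\lambda)$. Two points share a cell if all the functions agree on them.

One function separates two points at distance $\delta$ with probability at most $\delta/(2\lambda)$. It gives them the same value with probability at most $2\lambda/\delta$. Thus points at distance at most $\lambda$ share a cell with probability at least $m^{-\eta}/2$. Points at distance more than $R$ share a cell with probability at most $1/m$.

For each cell, let $A_c$ and $Y_c$ be its points from $A$ and $Y$, and skip the cell if $Y_c$ is empty. Draw $o$ uniformly from $Y_c$. List $(A_c\setminus B(o,R))\times Y_c$, and call $\mathrm{Search}(A_c\cap B(o,R),Y_c,o,0)$.

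**Hubs.** A point $p\in A_y$ in step 3 has $\|p-o\|>\alpha$, so $\langle p-o,\hat y\rangle\ge\eta\alpha$. It follows that
$$\|p-o-\eta\alpha\hat y\|^2\le\|p-o\|^2-\eta^2\alpha^2.$$
At a root call this squared distance is at most $R^2$, and filter steps do not move the origin. Hence a call with nonempty $A'$ is preceded by at most $J$ cap steps.

Let $K(Y)$ be the set of points that can be reached from a point of $Y$ by at most $J$ moves of the form
$$o\mapsto o+\eta\alpha\frac{y-o}{\|y-o\|},\qquad y\in Y\setminus\{o\}.$$
This set has $n^{O(1)}$ points and contains every hub. Each of its points is an affine combination of at most $J+1$ points of $Y$. This proves property 3.

Each hub marks more than $s/m$ new points, all within distance $\alpha$ of it. This proves property 2 and the bound $|H|\le m$.

**Finding a close pair.** Fix $p\in A$ and $y\in Y$ with $\|p-y\|\le\lambda$. Say that the pair is *caught* if it is listed before a root call, or if some call contains both points and has $\ell=L$, $p\in A_0$ or $y\in Y_0$. A caught pair is listed unless $p$ is marked, and a marked point lies in $B(H,\alpha)$.

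We claim that a call containing both points catches the pair within its subtree with probability at least $1/2$. We use downward induction on the depth of the call, which is at most $L+J$.

If the pair is caught in step 1 or 2, there is nothing to prove. If $p$ is removed in step 3, the corresponding child contains both points, and the induction hypothesis applies. Otherwise both points reach step 4. Applying (1) to $u=p-o$ and $v=y-o$ gives $\langle\hat p,\hat y\rangle\ge\gamma$. Each filter child therefore receives and catches the pair with probability at least $q_\gamma/2$, independently of the others. At least one of them does so with probability at least
$$1-(1-q_\gamma/2)^F\ge1-1/e>1/2.$$
This proves the claim. A trial thus catches the pair with probability at least $m^{-\eta}/4$.

**Cost of a trial.** Define the *cost* as the number of listed pairs plus the sum of $|A'|+|Y'|$ over all calls. Since $T$ and $F$ are constants, the running time is $O(D)$ times the cost, plus $\tilde O(D(s+n))$ for forming the cells.

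Fix the cells and average over the choice of their origins. The expected number of pairs listed before the root calls then equals the number of pairs in $A\times Y$ that share a cell and are more than $R$ apart. The expectation of that number is at most $sn/m$.

Now consider one call with input sets $A'$ and $Y'$. In step 3, call a pair $(p,y)$ *aligned* if $\langle\hat p,\hat y\rangle\ge\eta$. If $p$ is aligned with a fraction $f$ of the remaining points of $Y'$, then it survives step 3 with probability $(1-f)^T$. Since $f(1-f)^T\le1/T\le q_\eta$, the expected number of aligned pairs that reach step 4 is at most $q_\eta|A'||Y'|$. Any other pair passes a given filter with probability at most $q_\eta$. A single point passes it with probability $q$.

The expected totals over the children of the call are therefore bounded as follows.

| Children | Points of $A$ | Points of $Y$ | Pairs |
|---|---|---|---|
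| caps | $\lvert A'\rvert$ | $T\lvert Y'\rvert$ | $\lvert A'\rvert\lvert Y'\rvert$ |
| filters | $Fq\lvert A'\rvert$ | $Fq\lvert Y'\rvert$ | $2Fq_\eta\lvert A'\rvert\lvert Y'\rvert$ |

Label each call by the word over $\{\text{cap},\text{filter}\}$ that describes its path from a root call. A word has at most $L$ filter steps and, counting empty calls, at most $J+1$ cap steps. So there are only $(L+2)^{O(1)}=\tilde O(1)$ words.

Together, the root calls contain at most $s$ points of $A$, at most $n$ points of $Y$, and at most $sn$ pairs. Fix a word with $\ell$ filter steps. By the table and (2), the calls with this word satisfy
$$\mathbb E\sum|A'|\le sq^{-\sigma\ell},\qquad\mathbb E\sum|Y'|\le T^{J+1}nq^{-\sigma\ell},\qquad\mathbb E\sum|A'||Y'|\le snq^{(1-\sigma)\ell}.$$

Summed over all words, the first two quantities are $\tilde O(sm^\sigma)$ and $\tilde O(nm^\sigma)$. The third bound, with $\ell=L$, shows that step 1 lists $\tilde O(snm^{\sigma-1})$ pairs in expectation. By the hypothesis on $Y$, step 2 of a call lists at most
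$$\frac sm|Y'|+\frac{50n}m|A'|$$
pairs, whatever the marks are. This also sums to $\tilde O(snm^{\sigma-1})$ in expectation. Since $s+n\le2sn/m$, the expected cost of a trial is $\tilde O(snm^{\sigma-1})$.

**Amplification.** A *block* consists of $\lceil4m^\eta\rceil$ trials. It catches a fixed close pair with probability at least $1-1/e$, and its expected cost is $\tilde O(snm^{\rho-1})$. Abort a block when its cost exceeds ten times this bound. By Markov's inequality, the block still catches the pair with probability at least $1-1/e-1/10>1/2$, whatever happened in earlier blocks.

Run $O(\log n)$ blocks. A union bound over the at most $n^2$ close pairs gives property 1. The abort rule gives the stated bounds on the running time and on the length of the list. ∎
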